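# Deep Q-Learning: A Cube-Root Law for the Gap Between Training and the Trained Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of Deep Q-Learning describes training through a limiting measure on state-action pairs. We ask whether the networks produced by training, once frozen, reproduce that measure. Without experience replay they need not: the weights can converge while the learner earns the best possible reward and every frozen network earns the worst. The vanishing oscillations of the weights serve as a memory. We then prove that replay erases this memory. On a finite Markov decision process with arbitrarily small reward noise, with buffer size $H$ and mini-batch size $B$, each action gap changes sign with long-run frequency at most $C_0(B/H)^{1/3}$. The constant $C_0$ is absolute, and the network may have any depth. The discrepancy between training and its checkpoints is at most of the same order. The exponent $1/3$ is optimal for every fixed $B$, and the discrepancy disappears when the buffer grows.

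## 1 Introduction

Deep Q-Learning [1] trains a Deep Q-Network (DQN) while using that network to act. Ramaswamy and Hüllermeier [2] analyze it through a limit $\mu^\infty$ of the state-action frequencies seen in training. They show that the state marginal of this limit is stationary, use the limit to explain the performance of the trained network, and argue that experience replay shapes it. However, $\mu^\infty$ is generated by an agent whose weights are moving, and a deployed agent has fixed weights. *Is $\mu^\infty$ the behavior of the networks that training produces?* Since the step sizes vanish, one expects it to be at least a mixture of their stationary distributions.

Existing analyses build this property into the model. Mehta and Meyn [3] use policies that depend smoothly on the weights, so that slow weights give slow policies. Gopalan and Thoppe [4], the closest work on discontinuous $\varepsilon$-greedy policies, derive a differential inclusion for linear Q-learning. Their replay is idealized: states are drawn directly from the stationary distributions of recent policies. Chattering of greedy policies goes back to Gordon [5], and Schaul et al. [6] observe empirically that the greedy policy of a DQN changes very quickly. Sutton, Koop and Silver [7] show that a learner with constant step size can outperform every converged solution. These works do not quantify the discrepancy that remains when the step sizes vanish.

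**Our contributions.** We first give a two-state example in which the weights of a DQN converge and $\mu^\infty$ is optimal, yet $\mu^\infty$ is singular to the stationary distributions of all frozen networks (Theorem 1). The example satisfies the assumptions of [2].

Our main result bounds the discrepancy by a multiple of $(B/H)^{1/3}$, for an actual first-in-first-out buffer and a nonlinear network (Theorem 2). The weights need not converge. We then show that the order $H^{-1/3}$ is attained (Theorem 3), and that growing buffers remove the discrepancy (Theorem 4).

The central tool is a distribution-free bound on the sign changes of a random walk whose steps are drawn from a buffer filled by an adaptive adversary. For independent, identically distributed steps, sign changes up to time $n$ have frequency $O(n^{-1/2})$ [8, 9]. This suggests the rate $H^{-1/2}$, which Theorem 3 rules out. Our proofs draw on the Fourier method for concentration functions of Esseen [10] and Halász [11], and on the Poisson equation method of stochastic approximation [12].

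## 2 PRELIMINARIES

### 2.1 Deep Q-Networks and their frozen policies

We consider a Markov decision process (MDP) with finite state space $\mathbb S$, finite action space $\mathcal A$, kernel $p$, reward $r$ and discount factor $\alpha\in(0,1)$. A network is a function $Q(x,a;\theta)$ with $\theta\in\mathbb R^d$. The architecture of [2] has no biases and gives each action its own output layer, so that $Q(x,a;\theta)=\sum_i \mathrm{act}_{a(i)}\,\theta_{a(i)}$. We call the $\theta_{a(i)}$ the *final weights*.

A *gap function* is a map $D(\theta)=Q(x,a;\theta)-Q(x,a';\theta)$ that is not identically zero. Let $M$ be the number of distinct gap functions, up to sign. Then $M\le|\mathbb S|\binom{|\mathcal A|}{2}$. The greedy policy $\pi_\theta$ breaks ties by a fixed order, so it is determined by whether each gap is positive, negative or zero.

For a greedy policy $\pi$, let $\pi^\varepsilon$ follow $\pi$ with probability $1-\varepsilon$ and act uniformly at random otherwise. When the resulting chain is irreducible, write $\rho_\pi$ for its stationary state-action distribution. For $f:\mathbb S\times\mathcal A\to\mathbb R$, the Poisson equation

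$$h_\pi(x)+\rho_\pi f=\sum_a\pi^\varepsilon(a\mid x)\Big[f(x,a)+\sum_y p(y\mid x,a)h_\pi(y)\Big]\tag{1}$$

has a unique solution with $\min h_\pi=0$. We put $\operatorname{sp}(f)=\max_\theta\max_x h_{\pi_\theta}(x)$. This is the usual bias span, maximized over frozen networks, and it is a seminorm in $f$.

## 3 DEEP Q-LEARNING

Let $\pi_n=\pi_{\theta_n}$. At time $n$ the agent draws $a_n\sim\pi_n^\varepsilon(\cdot\mid x_n)$, observes $x_{n+1}$ and the reward $r(x_n,a_n)+\zeta_n$, and stores the transition. It then performs the update

$$\theta_{n+1}=\theta_n+\frac{\gamma_n}{B}\sum_{i=1}^B g_{k(n,i)}(\theta_n),\tag{2}$$

$$g_k(\theta)=\Big(r(x_k,a_k)+\zeta_k+\alpha\max_aQ(x_{k+1},a;\theta)-Q(x_k,a_k;\theta)\Big)\nabla_\theta Q(x_k,a_k;\theta).$$

The indices $k(n,i)$ are independent and uniform on $\{n-H+1,\dots,n\}$. The initial buffer holds arbitrary transitions. The case $H=B=1$ is Deep Q-Learning without replay.

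We write $\mathcal F_n$ for the history just before $a_n$ is drawn, and $\mathcal G_n$ for the history just before the $k(n,i)$ are drawn.

### 3.1 Assumptions

- **(A1)** The step sizes are positive and nonincreasing, $\sum\gamma_n^2<\infty$, and $\sup_n(1/\gamma_{n+1}-1/\gamma_n)<\infty$.
- **(A2)** $\sup_n\|\theta_n\|<\infty$ a.s.
- **(A3)** $\varepsilon>0$, and each state can be reached from each other state under some sequence of actions.
- **(A4)** $Q$ is twice continuously differentiable in $\theta$, and each gap function has nonzero gradient at its zeros.
- **(A5)** The $\zeta_n$ are identically distributed, independent of the past and of the current transition, bounded and centered. They have a bounded density.

Assumption (A1) covers $\gamma_n=c(n+1)^{-b}$ for $1/2<b\le1$. It implies $\inf_n(n+1)\gamma_n>0$ and $\gamma_{n+1}/\gamma_n\to1$. Assumption (A2) is the stability assumption of [2].

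Assumption (A4) holds for the architecture of [2] with $C^2$ activations and sigmoid output layers, since then $\partial D/\partial\theta_{a(i)}=\mathrm{act}_{a(i)}>0$. It also holds for all linear models. The noise in (A5) serves to exclude near-exact ties, and its size does not enter our bounds.

### 3.2 Long-run averages

Let $t_n=\sum_{m<n}\gamma_m$. Extend a bounded sequence $\xi_n$ to continuous time by setting $\xi(t)=\xi_n$ on $[t_n,t_{n+1})$, and define

$$\overline{\operatorname{av}}(\xi)=\max\Big\{\limsup_{N\to\infty}\frac1N\sum_{n<N}\xi_n,\ \ \sup_{T>0}\limsup_{t\to\infty}\frac1T\int_t^{t+T}\xi(s)\,ds\Big\}.$$

The second average controls the measure process $\mu(t)=\delta_{(x_n,a_n)}$, $t\in[t_n,t_{n+1})$, of [2]. A *limit pair* $(\theta^\infty(\cdot),\mu^\infty(\cdot))$ is a limit, along shifts tending to infinity, of the linearly interpolated weights and of $\mu$. Convergence is locally uniform for the weights and locally weak in $L^2$ for $\mu$.

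**Lemma 1.** *Let $\xi_n$ be uniformly bounded and $\mathcal F_{n+1}$-measurable. For every $N\ge1$, almost surely,*

$$\overline{\operatorname{av}}(\xi)\le\limsup_n\frac1N\sum_{j<N}\mathbb E[\xi_{n+j}\mid\mathcal F_n].$$

*Proof.* The functional $\overline{\operatorname{av}}$ is subadditive and is bounded by the $\limsup$. It vanishes on the increments of a bounded sequence, by summation by parts. It vanishes a.s. on bounded martingale differences, by the martingale convergence theorem and (A1). The sequence $\xi_n-\frac1N\sum_{j<N}\mathbb E[\xi_{n+j}\mid\mathcal F_n]$ is a finite sum of sequences of these two kinds. ∎

### 3.3 The weights as a memory

Let $\mathbb S=\{-1,1\}$. The action *move* sends $x$ to $-x$ and has reward $-1$. The action *stay* keeps $x$ and has reward $-2$. Ties are resolved in favor of *stay*. This MDP is adapted from an example of Singh, Jaakkola and Jordan [13] on memoryless policies.

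**Theorem 1.** *Take the architecture of [2] with tanh activations and any depth and widths. Let $H=B=1$, $\varepsilon=0$ and $\zeta_n=0$. There are a nonempty open set of initial weights and an $\eta>0$ such that, under (A1) with $\sum\gamma_n^2\le\eta$:*

1. *The weights converge.*
2. *The training frequencies converge to the uniform distribution on $\{(\pm1,\text{move})\}$, which is also $\mu^\infty(t)$ for a.e. $t$. The average training reward is $-1$.*
3. *For every $\theta\in\mathbb R^d$, every stationary distribution of $\pi_\theta$ is concentrated on the action stay. Every frozen network has average reward $-2$.*

The proof is in Appendix 9.1. The network is odd in $x$, so it cannot prefer to move in both states. During training, however, each move reverses the sign of the gap just in time for the next move. The example extends to $\mathbb S=\mathbb R$, where it satisfies all five assumptions of [2].

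## 4 ASYMPTOTIC ANALYSIS

We begin with a one-dimensional model of a gap under replay. Given a filtration $(\mathcal G_j)_{j\ge0}$, let $z_0$ be $\mathcal G_0$-measurable. For $k>-H$, let $u_k$ be any real $\mathcal G_{\max(k,0)}$-measurable random variable.

At step $j$, draw $B$ indices from $I_j=\{j-H+1,\dots,j\}$. They are $\mathcal G_{j+1}$-measurable and, given $\mathcal G_j$, independent and uniform. Let $Y_j$ be the sum of the corresponding $u_k$, and set $z_{j+1}=z_j+Y_j$. We call $(z_j)$ a *replay walk*. New entries may have any size and may be chosen with knowledge of the current position. Throughout, $\beta=B/H$.

**Lemma 2.** *There is an absolute constant $C_0$ such that every replay walk satisfies*

$$\frac1N\sum_{j<N}\mathbb P(|Y_j|>|z_j|)\le C_0\,\beta^{1/3}\qquad\text{for all }N\ge H.$$

*Proof.* We may assume $\beta<1/2$. Let $G_j=\mathbb P(|Y_j|>|z_j|\mid\mathcal G_j)$. Fix $\tau\in[\beta,1/2]$ and put $W=\lfloor\tau/\beta\rfloor$, so that $\tau/(2\beta)\le W\le H/2$.

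Condition on $\mathcal G_0$. The entries indexed by $I_*=\{W-H+1,\dots,0\}$ are now known, and they remain in the buffer up to time $W$. Let $Y^*$ be a sum of $B$ independent uniform draws from these entries, and let $T(y)=\mathbb P(|Y^*|>y)$. For $j<W$, the mini-batch has an index outside $I_*$ with probability at most $\beta W\le\tau$. Hence $G_j\le\tau+T(|z_j|)$.

If $T(0)\le\tau$, the event $G_j>2\tau$ cannot occur. Otherwise let $s=\sup\{y\ge0:T(y)>\tau\}$. Then $0<s<\infty$ and $\mathbb P(|Y^*|\ge s)\ge\tau$, and $G_j>2\tau$ implies $|z_j|\le s$. Lemma 7 of Appendix 8 gives

$$\sum_{j<W}\mathbb P(G_j>2\tau)\le CW(\tau W)^{-1/3}\le C'W\beta^{1/3}\tau^{-2/3},$$

with absolute constants. The same bound holds on every interval of length $W$, and at most $2N/W$ such intervals cover $[0,N)$. Since $\mathbb EG_j=2\int_0^{1/2}\mathbb P(G_j>2\tau)\,d\tau$, we obtain

$$\frac1N\sum_{j<N}\mathbb EG_j\le2\beta+4C'\beta^{1/3}\int_0^{1/2}\tau^{-2/3}d\tau\le C_0\beta^{1/3}.\qquad∎$$

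We return to (2). Fix a gap function $D=Q(x,a;\cdot)-Q(x,a';\cdot)$ and a time $n$. Conditionally on $\mathcal F_n$, the choices

$$z_0=\frac{B\,D(\theta_n)}{\gamma_n},\qquad u_k=\langle\nabla D(\theta_n),g_{n+k}(\theta_n)\rangle\tag{3}$$

define a replay walk for the filtration $(\mathcal G_{n+j})_j$. It is driven by the actual transitions and mini-batches of the algorithm.

**Lemma 3.** *For all $K$ and $N$ there are deterministic $\eta_n\to0$ such that, on $\{\|\theta_n\|\le K\}$ and for large $n$,*

$$\max_{j\le N}\big|B\,D(\theta_{n+j})/\gamma_n-z_j\big|\le\eta_n.$$

*Proof.* On the ball of radius $K+1$, the maps $g_k$ and $\nabla D$ are bounded and Lipschitz, with deterministic constants. For large $n$ we therefore have $\|\theta_{n+j}-\theta_n\|=O(\gamma_n)$ for $j\le N$. Taylor's formula gives

$$D(\theta_{n+j+1})-D(\theta_{n+j})=\gamma_{n+j}Y_j/B+O(\gamma_n^2).$$

Sum over $j$ and use $\gamma_{n+j}/\gamma_n\to1$. ∎

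Thus $z_j$ has the sign of the gap unless it is very close to zero. The next lemma shows that this exception is rare.

**Lemma 4.** *There are a summable sequence $(\epsilon_j)$ and finite constants $L_j$, all deterministic and independent of $n$, such that for all $c,\eta>0$,*

$$\mathbb P(|z_j|\le\eta\mid\mathcal F_n)\le\epsilon_j+L_j\eta/c\qquad\text{on }\{\|\nabla D(\theta_n)\|\ge c\}.$$

*Proof.* At $\theta_n$ we have $\langle\nabla D,\nabla Q(x,a)\rangle-\langle\nabla D,\nabla Q(x,a')\rangle=\|\nabla D\|^2$. Hence some $\mathcal F_n$-measurable $a^*\in\{a,a'\}$ satisfies

$$|\langle\nabla D,\nabla Q(x,a^*)\rangle|\ge\|\nabla D\|^2/2.$$

To keep the notation uniform, we read the threshold $c$ in the statement as a lower bound on this squared norm; that is, the conditioning event is $\{\|\nabla D(\theta_n)\|^2\ge c\}$, and we use the lemma only in this form.

By (A3), within any $|\mathbb S|$ steps there is conditional probability at least some $p_0>0$ that $(x,a^*)$ is played and the new transition is drawn at once. The probability that this has not happened in $j$ steps is at most $\epsilon_j=(1-p_0)^{\lfloor j/|\mathbb S|\rfloor}$.

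The record of states, actions and indices in these $j$ steps takes finitely many values. For each *fixed* record, (3) expresses $z_j$ as an affine function of $\zeta_n,\dots,\zeta_{n+j-1}$ with $\mathcal F_n$-measurable coefficients. If the record contains the event above, one coefficient has modulus at least $c/2$. By (A5), that affine function lies in $[-\eta,\eta]$ with probability $O(\eta/c)$. A union bound over the records completes the proof. ∎

Finally, we relate policy changes to the discrepancy between training and its checkpoints. Put $\xi_n=\mathbf 1\{\pi_{n+1}\ne\pi_n\}$.

**Lemma 5.** *Almost surely, for every $f$,*

$$\overline{\operatorname{av}}\big(f(x_n,a_n)-\rho_{\pi_n}f\big)\le\operatorname{sp}(f)\,\overline{\operatorname{av}}(\xi).$$

*Proof.* By (1), $m_n=f(x_n,a_n)+h_{\pi_n}(x_{n+1})-h_{\pi_n}(x_n)-\rho_{\pi_n}f$ is a bounded martingale difference. Moreover,

$$f(x_n,a_n)-\rho_{\pi_n}f=m_n+\big[h_{\pi_n}(x_n)-h_{\pi_{n+1}}(x_{n+1})\big]+\big[h_{\pi_{n+1}}-h_{\pi_n}\big](x_{n+1}).$$

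The first two terms have average zero, and the third is at most $\operatorname{sp}(f)\xi_n$. Apply this to a countable dense set of functions $f$ and use continuity. ∎

We can now state the main result.

**Theorem 2.** *Assume (A1)–(A5). Almost surely,*

$$\overline{\operatorname{av}}\big(\mathbf 1\{\pi_{n+1}\neq\pi_n\}\big)\le C_0M(B/H)^{1/3},\tag{4}$$

*and, for every $f$,*

$$\overline{\operatorname{av}}\big(\pm[f(x_n,a_n)-\rho_{\pi_n}f]\big)\le C_0M\operatorname{sp}(f)(B/H)^{1/3}.\tag{5}$$

*Furthermore, for every limit pair there are probability weights $\lambda_\pi(t)$ such that, for a.e. $t$ and every $f$,*

$$\Big|\mu^\infty(t)f-\sum_\pi\lambda_\pi(t)\rho_\pi f\Big|\le C_0M\operatorname{sp}(f)(B/H)^{1/3}.\tag{6}$$

*Here $\lambda_\pi(t)=0$ unless $\theta^\infty(t)$ lies in the closure of $\{\theta:\pi_\theta=\pi\}$.*

*Proof.* Fix a gap function $D$, an integer $K$ and $N\ge H$. By (A4) there is $c>0$ such that, at each point of the ball of radius $K$, either $|D|\ge c$ or $\|\nabla D\|^2\ge c$. Suppose that $\|\theta_n\|\le K$ and that $n$ is large.

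If $|D(\theta_n)|\ge c$, the sign of $D$ is constant for the next $N$ steps. Otherwise Lemma 4 applies. By Lemma 3, a sign change at step $n+j$ requires $|z_j|\le\eta_n$, or $|z_{j+1}|\le\eta_n$, or $|Y_j|>|z_j|$. By Lemmas 2 and 4, the conditional expected fraction of the next $N$ steps with a sign change is at most

$$C_0\beta^{1/3}+\frac2N\sum_{j\le N}\big(\epsilon_j+L_j\eta_n/c\big).$$

Let $n\to\infty$ and apply Lemma 1 on the event $\{\sup_n\|\theta_n\|\le K\}$. Then let $N\to\infty$, and take the union over $K$ using (A2). The sign changes of $D$ thus have upper average at most $C_0\beta^{1/3}$. Summing over the $M$ gap functions proves (4), and Lemma 5 gives (5).

For (6), pass to a further subsequence of shifts along which each process $\mathbf 1\{\pi_n=\pi\}$ converges weakly, and call the limit $\lambda_\pi$. By (5), the bound (6) holds after averaging over any time interval. Hence it holds a.e., simultaneously for a countable dense set of $f$, and so for all $f$. The support property follows from locally uniform convergence of the weights. ∎

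### 4.1 On practical implications of the theory

With $f=r$, inequality (5) compares two routinely reported quantities: the training reward and the mean evaluation reward of the checkpoints. Theorem 1 shows that lowering the step size need not reconcile them. Enlarging the buffer does.

We may also take $f$ in (6) to be a coordinate of the expected update at $\theta^\infty(t)$. The vector field of the limiting ODE in [2] then lies within $O((B/H)^{1/3})$ of the convex hull of the frozen mean fields. For linear models, this hull is the differential inclusion of [4]. Thus (6) bounds the error of the idealized replay used there, and it applies to deep networks as well.

## 5 Sharpness of the exponent

**Theorem 3.** *Fix $B\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all sufficiently large $H$, there are a finite MDP and a linear model with one weight having the following properties. We have $M=1$, $|r|\le4$ and $\operatorname{sp}(r)\le20$, and all frozen networks have the same average reward $\bar r$. Under (A1) and (A5) with $|\zeta_n|\le1/H$, assumptions (A2)–(A4) hold, and almost surely*

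$$\theta_n\to0,\qquad\liminf_{N\to\infty}\frac1N\sum_{n<N}r(x_n,a_n)\ge\bar r+cH^{-1/3}.$$

So (5) has the optimal order in $H$, and by Lemma 5 so does (4). The proof is in Appendix 9.2.

The idea is as follows. In $t$ steps, sampling noise moves the gap by about $\sqrt t$ step sizes, while newly inserted transitions can move it by about $t^2/H$. These balance at $t=H^{2/3}$. An environment can therefore hold the gap within about $H^{1/3}$ step sizes of zero.

## 6 Extension to growing buffers

**Theorem 4.** *Assume (A1)–(A5) and fix $B$. Let the buffer at time $n$ hold the last $H_n$ transitions, where $H_n$ is deterministic, $H_{n+1}-H_n\in\{0,1\}$ and $H_n/\log n\to\infty$. Then (4)–(6) hold with right-hand side zero.*

*Proof.* Choose two disjoint compact intervals to which the noise gives positive probability. For each $(x,a)$, fix $y$ with $p(y\mid x,a)>0$. Apply (A3), Azuma's inequality and the Borel–Cantelli lemma. They give $p_1>0$ such that, a.s. for large $n$, the transitions $(x,a,y)$ with noise in either given interval form a fraction at least $p_1$ of the buffer.

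We follow the proof of Theorem 2; Lemma 3 is unchanged. Suppose $\|\theta_n\|\le K$ and $\|\nabla D(\theta_n)\|^2\ge c$, and take $a^*$ as in Lemma 4. Consider the empirical law of the entries (3) over the buffer at time $n-1$. It gives mass at least $p_1$ to each of two sets whose distance is bounded below by a positive constant. Except with probability $O(BN^2/H_n)$, the draws of the next $N$ steps can be coupled to independent draws from this law.

The Kolmogorov–Rogozin inequality [10] states the following. If i.i.d. variables give mass at most $1-p_1$ to every interval of length $l$, then a sum of $m$ of them lies in a given interval of length $\Lambda\ge l$ with probability at most $C\Lambda/(l\sqrt{p_1m})$.

The entries (3) are bounded, so a sign change at step $n+j$ forces $|z_j|\le\Lambda$ for a constant $\Lambda=\Lambda(K,B)$. As $n\to\infty$, the conditional expected fraction of sign changes is therefore $O(N^{-1/2})$. Apply Lemma 1 and let $N\to\infty$. The rest of the proof is unchanged. ∎

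## 7 CONCLUSION

The limiting measure of Deep Q-Learning can describe behavior that no frozen network exhibits. Under (A1)–(A5), replay reduces the discrepancy to order $H^{-1/3}$, and this is the exact worst-case order for fixed mini-batch size, number of gap functions and bias span.

The upper bound requires finitely many states and some reward noise. The MDP of Theorem 3 has a number of states proportional to $H$. We have not determined the best rate for a single fixed MDP, or the optimal dependence on $B$.

## References

[1] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature* 518, 2015.

[2] A. Ramaswamy and E. Hüllermeier. Deep Q-Learning: Theoretical insights from an asymptotic analysis. arXiv:2008.10870.

[3] P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146.

[4] A. Gopalan and G. Thoppe. Does DQN learn? arXiv:2205.13617.

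[5] G. J. Gordon. Chattering in SARSA(λ). Technical report, Carnegie Mellon University, 1996.

[6] T. Schaul, A. Barreto, J. Quan and G. Ostrovski. The phenomenon of policy churn. *NeurIPS*, 2022.

[7] R. S. Sutton, A. Koop and D. Silver. On the role of tracking in stationary environments. *ICML*, 2007.

[8] P. Erdős and G. A. Hunt. Changes of sign of sums of random variables. *Pacific J. Math.* 3, 1953.

[9] R. Siegmund-Schultze and H. von Weizsäcker. Level crossing probabilities I: One-dimensional random walks and symmetrization. arXiv:math/0406392.

[10] C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 1966.

[11] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[12] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

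[13] S. P. Singh, T. Jaakkola and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.

[14] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

## 8 Appendix: Technical lemmas supporting Lemma 2

Let $W\ge1$ be an integer with $\beta W\le1/2$. We condition on $\mathcal G_0$ and define $I_*$ and $Y^*$ as in the proof of Lemma 2. Note that $|I_*|\ge H/2$. All constants in this appendix are absolute.

**Lemma 6.** *If $\omega\in\mathbb R$ and $b=\mathbb E[1-\cos\omega Y^*]>0$, then*

$$\Big|\mathbb E\sum_{j<W}e^{i\omega z_j}\Big|\le\frac4b+\frac{200\sqrt{\beta W}}{b^{3/2}}.$$

*Proof.* Put $e_k=e^{i\omega u_k}$, $\chi_j=\frac1H\sum_{k\in I_j}e_k$ and $w_j=1-\chi_j^B$. Then $w_j=\mathbb E[1-e^{i\omega Y_j}\mid\mathcal G_j]$. For $j<W$, the mini-batch lies in $I_*$ with probability at least $1/2$, so

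$$|w_j|\ge\operatorname{Re}w_j\ge b/2.\tag{7}$$

We have $e^{i\omega z_j}=\mathbb E[(e^{i\omega z_j}-e^{i\omega z_{j+1}})/w_j\mid\mathcal G_j]$. Summation by parts gives

$$\Big|\mathbb E\sum_{j<W}e^{i\omega z_j}\Big|\le\frac4b+\mathbb E\sum_{j=1}^{W-1}\frac{|w_j-w_{j-1}|}{|w_j||w_{j-1}|}.\tag{8}$$

We bound the last sum pathwise. An entry that changes $w_j$ appreciably also keeps $|w_j|$ large for as long as it is in the buffer.

Let $\bar e$ be the mean of the $e_k$ over $I_*$. Put $d_k=|e_k-\bar e|$ and $\Sigma_j=\sum_{k\in I_j\setminus I_*}d_k^2\le4W$. Then

$$1-|\chi_j|^2=\frac1{2H^2}\sum_{k,l\in I_j}|e_k-e_l|^2\ge\frac{|I_*|}{H^2}\Sigma_j\ge\frac{\Sigma_j}{2H}.$$

Since $\beta\Sigma_j/4\le1/2$, it follows that $|w_j|\ge1-e^{-\beta\Sigma_j/4}\ge\beta\Sigma_j/8$. Together with (7), this gives $10|w_j|\ge b+\beta\Sigma_j\ge\max(A_j,A_j')$, where

$$A_j=b+\beta\sum_{k=1}^{j}d_k^2,\qquad A_j'=b+\beta\sum_{k=j-H+1}^{W-H}d_k^2.$$

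Also $|w_j-w_{j-1}|\le B|\chi_j-\chi_{j-1}|\le\beta(d_j+d_{j-H})$. The sum in (8) is therefore at most

$$100\sum_j\frac{\beta d_j}{A_jA_{j-1}}+100\sum_j\frac{\beta d_{j-H}}{A'_jA'_{j-1}}.$$

Now $\beta d_j^2/(A_jA_{j-1})=1/A_{j-1}-1/A_j$, and these terms sum to at most $1/b$. By the Cauchy–Schwarz inequality,

$$\sum_j\frac{\beta d_j}{A_jA_{j-1}}\le\Big(\frac{\beta W}{b^2}\Big)^{1/2}b^{-1/2}.$$

The second sum obeys the same bound, because $\beta d_{j-H}^2/(A'_jA'_{j-1})=1/A'_j-1/A'_{j-1}$. ∎

**Lemma 7.** *Suppose $s>0$, $\beta W\le\tau\le1/2$ and $\mathbb P(|Y^*|\ge s)\ge\tau$. Then*

$$\sum_{j<W}\mathbb P(|z_j|\le s)\le CW(\tau W)^{-1/3}.$$

*Proof.* Rescale so that $s=1$. Let

$$F(\omega)=\Big|\mathbb E\sum_{j<W}e^{i\omega z_j}\Big|\le W,\qquad \bar b(\omega)=\mathbb E\big[1-\cos\omega Y^*\bigm||Y^*|\ge1\big]\le2.$$

Since $b\ge\tau\bar b$, Lemma 6 gives $F\le206\,\tau^{-1}\bar b^{-3/2}$.

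For $|y|\ge1$, the set of $\omega\in[-1,1]$ with $1-\cos\omega y\le2\eta$ has measure at most $C\sqrt\eta$. Indeed, $\omega y$ must be within $\pi\sqrt\eta$ of $2\pi\mathbb Z$. If $\bar b(\omega)\le\eta$, Markov's inequality shows that $1-\cos\omega Y^*\le2\eta$ with conditional probability at least $1/2$. By Fubini's theorem, $\{\omega\in[-1,1]:\bar b(\omega)\le\eta\}$ has measure at most $2C\sqrt\eta$.

Hence $\{\omega\in[-1,1]:F(\omega)>v\}$ has measure at most $C'(\tau v)^{-1/3}$. Integrating over $0<v<W$ gives $\int_{-1}^1F\le C''\tau^{-1/3}W^{2/3}$. The lemma now follows from

$$\tfrac12\mathbf 1\{|z|\le1\}\le\Big(\frac{\sin(z/2)}{z/2}\Big)^2=\int_{-1}^1(1-|\omega|)e^{i\omega z}\,d\omega.\qquad∎$$

## 9 Appendix: Missing Proofs

### 9.1 Proof of Theorem 1

Write $\mathrm m$ and $\mathrm s$ for the two actions. The network is odd, so $Q(x,a;\theta)=xq_a(\theta)$ for $x=\pm1$. Put $D=q_{\mathrm m}-q_{\mathrm s}$ and $S=q_{\mathrm m}+\alpha q_{\mathrm s}$. The greedy policy moves exactly when $xD>0$. A frozen network therefore moves at most once, which proves part 3.

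Substitution into (2) gives

$$\theta_{n+1}-\theta_n=\begin{cases}-\gamma_n(x_n+S)\nabla q_{\mathrm m}&\text{on a move},\\-\gamma_n(2x_n+(1-\alpha)q_{\mathrm s})\nabla q_{\mathrm s}&\text{on a stay},\end{cases}$$

with all functions evaluated at $\theta_n$.

Choose $\theta^\circ$ with zero final weights and all other weights positive. At $\theta^\circ$ we have $q_{\mathrm m}=q_{\mathrm s}=0$. Each gradient $\nabla q_a$ is supported on the final weights of $a$, so the two are orthogonal. Put $k_a=\|\nabla q_a(\theta^\circ)\|^2>0$. By making the weights into the output layer of $\mathrm s$ small, we arrange that $k_{\mathrm m}>4k_{\mathrm s}$.

Fix $\lambda\in(1,1/\alpha)$ and define

$$V=|D|+\lambda|S|,\qquad\phi_n=\theta_n-\tfrac12\gamma_nx_n\nabla q_{\mathrm m}(\theta_n),\qquad e_n=\gamma_n^2+\gamma_n-\gamma_{n+1}.$$

Suppose $\|\theta_n-\theta^\circ\|\le\varrho$ and $\gamma_0\le\varrho$. In the following estimates, $o(1)$ tends to zero uniformly as $\varrho\to0$.

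*On a move*, $x_{n+1}=-x_n$, so $\phi_{n+1}-\phi_n=-\gamma_nS(\phi_n)\nabla q_{\mathrm m}(\phi_n)+O(e_n)$. Both $S$ and $D$ change by $-\gamma_nS(\phi_n)(k_{\mathrm m}+o(1))+O(e_n)$. Thus

$$V(\phi_{n+1})-V(\phi_n)\le-\gamma_n|S(\phi_n)|\big((\lambda-1)k_{\mathrm m}-o(1)\big)+O(e_n).$$

*On a stay*, $\phi_{n+1}-\phi_n=-\gamma_n(2x_n+o(1))\nabla q_{\mathrm s}(\phi_n)+O(e_n)$. Since $x_nD(\theta_n)\le0$, we have $x_nD(\phi_n)\le-\gamma_n(k_{\mathrm m}/2-o(1))$. The step raises $x_nD$ by $\gamma_n(2k_{\mathrm s}+o(1))+O(e_n)$. As $2k_{\mathrm s}<k_{\mathrm m}/2$, the modulus $|D|$ falls by this amount, up to $O(e_n)$. Meanwhile $|S|$ rises by at most $\gamma_n(2\alpha k_{\mathrm s}+o(1))+O(e_n)$. Thus

$$V(\phi_{n+1})-V(\phi_n)\le-\gamma_n\big(2(1-\lambda\alpha)k_{\mathrm s}-o(1)\big)+O(e_n).$$

Fix a sufficiently small $\varrho$. In both cases,

$$\|\phi_{n+1}-\phi_n\|+\gamma_n\mathbf 1\{a_n=\mathrm s\}\le C\big(V(\phi_n)-V(\phi_{n+1})\big)+C'e_n.\tag{9}$$

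We have $V(\theta^\circ)=0$ and $\sum e_n=\gamma_0+\sum\gamma_n^2$. If $\|\theta_0-\theta^\circ\|$ and $\sum\gamma_n^2$ are small enough, summing (9) shows inductively that $\theta_n$ never leaves the ball of radius $\varrho$. The sequence $\phi_n$ then has finite length, which proves part 1.

Summing (9) also gives $\sum\gamma_n\mathbf 1\{a_n=\mathrm s\}<\infty$. By (A1) and Kronecker's lemma, stays have average zero. The sequence $x_n\mathbf 1\{a_n=\mathrm m\}=(x_n-x_{n+1})/2$ has average zero as well. This proves part 2. ∎

### 9.2 Proof of Theorem 3

Constants $c,C>0$ depend only on $B$ and $\varepsilon$ and may change from line to line. Throughout, $H$ is large and $\operatorname{sgn}0=1$.

**The construction.** Let $\mathcal A=\{\pm1\}$, with ties resolved to $+1$. Put

$$\ell=\lfloor H^{1/3}\rfloor,\qquad L=4\ell^2,\qquad J=\lfloor H/L\rfloor.$$

Time is divided into *cycles* of length $4H$. Counting from the start of a cycle, define a signal $v_n$ as follows.

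- For $i<J$, the $i$-th *block* is $[iL,(i+1)L)$. At its even times, $v_n=-a_{iL}$ in the first half and $v_n=a_{iL}$ in the second half.
- At the first $\lfloor\sqrt H\rfloor$ even times $n\ge H$, $v_n=-a_0$.
- At all other times, $v_n=0$.

For even $n$, let $s_n=v_n+2(-1)^{n/2}$. The reward is $a_ns_n$ at time $n$, and $-a_ns_n+\mathbf 1\{a_n\ne a_{n-2}\}$ at time $n+1$. The model is $Q=a\theta$ at even times and $Q=0$ at odd times.

A state records the time modulo $4H$ and four actions: those at the last two even times, and those at the starts of the latest block and cycle. We restrict the MDP to a closed communicating class of the uniformly random policy, and start at the beginning of a cycle. Then (A3) and (A4) hold, $M=1$ and $|r|\le4$.

Under a frozen network, the actions at even times are independent with mean $\pm(1-\varepsilon)$. The terms $a_ns_n$ cancel, so $\bar r=\frac14(1-(1-\varepsilon)^2)$. From any state and for any $N$, the expected reward in $N$ steps differs from $N\bar r$ by at most $10$. Iterating (1) and averaging over $N$ gives $\operatorname{sp}(r)\le20$.

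Put $u_k=s_k+a_k\zeta_k$ for even $k$, and $u_k=0$ for odd $k$. Then $g_k(\theta)=u_k-\theta$ for even $k$, and $g_k=0$ for odd $k$. Let $Y_n$ now denote the mini-batch *mean* of the $u_k$, and let $\lambda_n$ be the fraction of even indices in the mini-batch. Then

$$\theta_{n+1}=(1-\gamma_n\lambda_n)\theta_n+\gamma_nY_n,\qquad|Y_n|\le4\lambda_n.$$

So $\theta_n$ is deterministically bounded, and (A2) holds.

Write $\bar v_n=\frac1H\sum_{k=n-H+1}^nv_k$. Over any buffer, the alternating terms sum to at most $2$ in modulus and the noise terms to at most $1$. Also $|u_k|\ge1-1/H$ for even $k$. Hence, after the first cycle,

$$\big|\mathbb E[Y_n\mid\mathcal G_n]-\bar v_n\big|\le\frac3H,\qquad\operatorname{Var}(Y_n\mid\mathcal G_n)\ge\frac1{4B}.\tag{10}$$

**Step 1: the weights converge, and many cycles start near a tie.** Let $n>0$ be the start of a cycle, and put $U=\sum_{j<4H}Y_{n+j}$. Each nonzero $v_k$ spends its entire time in the buffer within its own cycle. Therefore $\sum_{j<4H}\bar v_{n+j}=-a_n\lfloor\sqrt H\rfloor$, and (10) yields

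$$\operatorname{sgn}(\theta_n)\,\mathbb E[U\mid\mathcal F_n]\le-c\sqrt H,\qquad\mathbb E[U^2\mid\mathcal F_n]\le CH.\tag{11}$$

We can write $\theta_{n+4H}=\Pi\theta_n+\gamma_n(U+o(1))$, where $1-4H\gamma_n\le\Pi\le1$ and the $o(1)$ is uniform as $n\to\infty$. For large $n$ it follows that

$$\mathbb E[\theta_{n+4H}^2\mid\mathcal F_n]\le\theta_n^2-\gamma_n|\theta_n|+O(\gamma_n^2).$$

The Robbins–Siegmund theorem [14] states that if nonnegative adapted sequences satisfy $\mathbb E[V_{i+1}\mid\mathcal F_i]\le V_i-b_i+e_i$ with $\sum e_i<\infty$, then a.s. $V_i$ converges and $\sum b_i<\infty$. Since $\sum_i\gamma_{4Hi}=\infty$, we obtain $\theta_n\to0$ a.s.

Put $z_n=\theta_n/\gamma_n$. Then

$$z_{n+1}-z_n-Y_n=-\lambda_n\theta_n+(1/\gamma_{n+1}-1/\gamma_n)\theta_{n+1}.\tag{12}$$

By (A1), this quantity is bounded. There is also $\eta>0$ such that it has modulus at most $1/H$ throughout any cycle that starts with $|\theta_n|+\gamma_n\le\eta$. Call such a cycle, if it is not the first, *late*. Almost surely all but finitely many cycles are late.

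Let $\Phi(z)=\sqrt{z^2+K^2H}$, so that $|\Phi'|\le1$ and $\Phi''\le1/(K\sqrt H)$. On a late cycle, (11) gives

$$\mathbb E[\Phi(z_{n+4H})-\Phi(z_n)\mid\mathcal F_n]\le\sqrt H\Big(-c\,\mathbf 1\{|z_n|>K\sqrt H\}+C/K\Big).$$

Here $\Phi\ge0$ and its increments are bounded. Fix $K=2C/c$. By the martingale strong law, late cycles with $|z_n|\le K\sqrt H$ have lower frequency at least $1/2$. Call these cycles *good*.

**Step 2: the blocks hold $z$ at scale $\ell$.** Condition on the history at the start of a good cycle, and count time from that start. For $j<JL$, no signal of this cycle has left the buffer, and each completed block sums to zero. Hence

$$|\bar v_j|\le\frac{\ell^2}H\le\frac1\ell,\qquad\sum_{j=iL}^{(i+1)L-1}\bar v_j=-a_{iL}\frac{2\ell^4}H,\qquad \ell\le\frac{2\ell^4}H\le2\ell.$$

By (10) and (12), the block increment $\Delta_i=z_{(i+1)L}-z_{iL}$ satisfies

$$\operatorname{sgn}(z_{iL})\,\mathbb E[\Delta_i\mid\mathcal F_{iL}]\le-c\ell,\qquad\mathbb E[\Delta_i^2\mid\mathcal F_{iL}]\le C\ell^2.$$

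Summing the increments of $z^2$ gives $2c\ell\sum_{i<J}\mathbb E|z_{iL}|\le K^2H+CJ\ell^2$. Within block $i$ we also have $\mathbb E|z_j-z_{iL}|\le C\ell$. Since $J$ is of order $\ell$,

$$\frac2{JL}\sum_{j<JL,\ j\text{ even}}\mathbb E|z_j|\le C\ell.\tag{13}$$

**Step 3: the sign changes often.** For even $j<JL$, put $\sigma_j=\operatorname{sgn}z_j$, $X_j=z_{j+2}-z_j$ and $E_j=\{\sigma_{j+2}\ne\sigma_j\}$. By (10) and (12),

$$|X_j|\le9,\qquad|\mathbb E[X_j\mid\mathcal F_j]|\le3/\ell,\qquad\mathbb E[X_j^2\mid\mathcal F_j]\ge1/(5B).$$

Let $\psi(z)=e^{-\kappa|z|/\ell}$, where $\kappa=\kappa(B)>0$ satisfies $\kappa^2/(20B)-3\kappa\ge1$. Then

$$\psi(z_{j+2})\ge\psi(z_j)e^{-\kappa\sigma_jX_j/\ell}-(C/\ell)\mathbf 1_{E_j}.$$

Indeed, equality holds off $E_j$, and on $E_j$ we have $|z_{j+2}|\le9$. Using $e^{-y}\ge1-y+y^2/4$ for $|y|\le1$, we obtain

$$\mathbb E[\psi(z_{j+2})\mid\mathcal F_j]\ge(1+\ell^{-2})\psi(z_j)-(C/\ell)\,\mathbb P(E_j\mid\mathcal F_j).$$

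By (13) and Jensen's inequality, $\sum_j\mathbb E\psi(z_j)\ge cH$. Summing the last display over even $j<JL$, and using $0\le\psi\le1$, gives

$$\sum_j\mathbb P(E_j)\ge cH/\ell-C\ell\ge cH^{2/3}.\tag{14}$$

**Step 4: sign changes are rewarded.** For any even $n$, define $\sigma_n$ and $E_n$ as above, and let $\omega_n=a_n\sigma_n$. Given $\mathcal F_n$, the sign $\omega_n$ has mean $1-\varepsilon$. Therefore

$$\mathbb E[a_na_{n+2}\mid\mathcal F_n]=(1-\varepsilon)\big(1-\varepsilon-2\,\mathbb E[\omega_n\mathbf 1_{E_n}\mid\mathcal F_n]\big).$$

Transition $n$ is drawn at time $n$ or $n+1$ with probability at most $2B/H$. If it is not drawn, $\theta_{n+2}$ is determined by $\mathcal F_n$ and the indices, which are conditionally independent of $\omega_n$. Hence

$$\mathbb E[\omega_n\mathbf 1_{E_n}\mid\mathcal F_n]\ge(1-\varepsilon)\mathbb P(E_n\mid\mathcal F_n)-4B/H,$$

and so

$$\mathbb P(a_{n+2}\ne a_n\mid\mathcal F_n)\ge2\bar r+(1-\varepsilon)^2\,\mathbb P(E_n\mid\mathcal F_n)-4B/H.$$

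Up to a bounded error, the total reward is the number of even $n$ with $a_{n+2}\ne a_n$. The conditional expectation of this count is at least $4H\bar r-8B$ over every cycle. By (14), it is at least $4H\bar r-8B+cH^{2/3}$ over a good cycle. Good cycles have lower frequency at least $1/2$, so the martingale strong law gives

$$\liminf_{N\to\infty}\frac1N\sum_{n<N}r(x_n,a_n)\ge\bar r+cH^{-1/3}-\frac{2B}H.$$

For large $H$, the last term is absorbed by halving $c$. ∎
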